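\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Exact Relaxation under a Volume Constraint Requires Exponential Size, Already in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary total variation minimization has an exact convex relaxation of linear size. It is shown that after one volume constraint is added, no small exact relaxation exists, whatever auxiliary variables are used. On a grid of $n^d$ pixels, $d\ge2$, with a fixed volume fraction, the smallest linear or second-order cone program that is exact for all data has size $2^{\Theta(n^{d-1})}$. On some data, smaller programs close only an arbitrarily small fraction of the gap left by the box relaxation. The bound extends to programs built from arbitrary convex cones of low dimension, and it needs no complexity assumption. The same argument shows that the matching polytope of a planar graph with $N$ vertices can have extension complexity $2^{\Omega(\sqrt N)}$. This is optimal, and it contrasts with the known polynomial formulations for planar perfect matchings. A polynomial integrality gap for all small linear relaxations of planar minimum bisection is also obtained.
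\end{abstract}

\section{Introduction}
This paper concerns the volume constrained problem
\begin{equation}\label{model}
\min_{u\in BV(\Omega;\{0,1\})} H_g(u):=\int_\Omega g\,u\dd x+J(u)
\quad\text{subject to}\quad \int_\Omega u\dd x=V .
\end{equation}
Here $\Omega=(0,n)^d$, $d\ge2$, is divided into $n^d$ unit cubes, called pixels. The datum $g$ is constant on each pixel, $0<V<n^d$ is an integer, and
\[
J(u)=\sum_{i=1}^d\int_\Omega|D_iu|
\]
is the total variation associated with the $\ell_1$-norm. A regularization parameter can be absorbed into $g$. A binary function that is constant on each pixel is called an \emph{image}. We write $\opt_{BV}(g)$ for the minimum in \eqref{model}, $\opt(g)$ for the minimum over images of volume $V$, and $\bx(g)$ for the minimum when $\{0,1\}$ is replaced by $[0,1]$. Thus $\bx\le\opt_{BV}\le\opt$.

Without the volume constraint, the coarea formula shows that the box relaxation is exact \cite{CEN}. Burger, Dong and Hinterm\"uller \cite{BDH} developed this principle for a broad class of models in imaging and optimal design; their algorithm uses the same $J$. Since design problems prescribe the amount of material, they also state that exactness survives a volume constraint \cite[Section 2.5]{BDH}. That statement is incorrect. For $g=0$ the relaxed minimizer is the constant $V/|\Omega|$, and none of its level sets has volume $V$. The proof treats the volume as a continuous function of the Lagrange multiplier, whereas here it jumps from $|\Omega|$ to $0$. In general, the box relaxation only gives the convex envelope of the optimal value as a function of $V$; compare \cite{DLSS}.

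The question behind that statement remains: is \emph{some} convex relaxation of \eqref{model} both exact and of manageable size? Lifting to more variables has tightened the relaxations of many nonconvex imaging models, and has made some of them exact \cite{CCP,PCBC}. Moreover, the total variation and the volume constraint each have a small exact formulation on their own.

Lower bounds for lifted formulations go back to Yannakakis \cite{Yan} and Fiorini et al.\ \cite{FMPTW}. Exponential bounds are known on planar graphs for stable sets and for the correlation polytope \cite{AFHMS,AT}. They use repulsive interactions to simulate crossings, as proofs of NP-hardness do. The total variation is purely attractive, and no NP-hardness proof is known for the closely related bisection problem in unweighted planar graphs; see \cite{FKM,PS} for background. A second line of work starts from Rothvoss's theorem on the matching polytope \cite{Rot} and treats parity and cardinality constraints \cite{BP,CWZ,JSY}. It concerns dense graphs. In the plane the known results point the other way: the perfect matching and $T$-join polyhedra have formulations of polynomial size \cite{Bar,Ger}. To our knowledge, no superpolynomial bound was known for \eqref{model} with $d=2$, or for the polytope of all matchings of a planar graph.

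We answer the question in the negative, with the optimal order of the exponent in every dimension. If $V/n^d$ stays away from $0$ and $1$, the smallest exact linear or second-order cone relaxation has size $2^{\Theta(n^{d-1})}$. The same order is needed to close any fixed fraction of the gap left by the box relaxation (Theorem~\ref{main}). We also show that planar matching polytopes have exponential extension complexity (Theorem~\ref{matching}).

Several ideas in the proof are borrowed. The use of triples of violated constraints that meet in one point is due to Rothvoss \cite{Rot}. Its information theoretic treatment follows \cite{BJKS,BP}. From G\"o\"os, Jain and Watson \cite{GJW} we take the comparison of inputs with one, three and seven violations, the use of random paths, and the conditioning that leaves one private bit per edge. Their argument needs independent gadgets combined by parity checks at the vertices. The main new ingredient here replaces those gadgets. It is a five-step local move that fits in the plane, together with a way to run such moves along an arbitrarily long path in a bounded number of measure-preserving rounds.

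Section 2 defines relaxations and links them to matrix factorizations. Section 3 proves the lower bound, first for an auxiliary parity problem and then for \eqref{model}. Section 4 treats matchings and bisections, and Section 5 records what is not covered. Throughout, $c$ and $C$ are positive constants that depend only on $d$, and logarithms are natural.

\section{Lifted relaxations}
We use a conic version of the formulation model of \cite{BPZ}. As in the box relaxation, the data enter only the objective.

\begin{definition}\label{def}
Let $R,k\ge1$. A \emph{conic set with $R$ blocks of dimension $k$} is a set
\[
\mathcal C=\{y=(y_0,y_1,\dots,y_R):\ Ay=b,\ \ y_i\in\mathcal K_i\ \text{ for }1\le i\le R\},
\]
where $y_0$ is a free vector of any length and the $\mathcal K_i\subset\R^k$ are arbitrary convex cones. A \emph{relaxation} of \eqref{model} consists of such a set, a point $y(u)\in\mathcal C$ for each image $u$ of volume $V$, and an affine function $\ell_g$ for each datum $g$, such that $\ell_g(y(u))=H_g(u)$. Its value is $\val(g)=\inf_{\mathcal C}\ell_g$. It is \emph{exact} if $\val(g)=\opt(g)$ for all $g$.
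\end{definition}

A linear program with $R$ inequalities has $k=1$. A second-order cone program of total cone dimension $R$ can be written with at most $R$ blocks of dimension $3$ \cite{BN}. Any convex constraint or objective term in at most $k-2$ variables gives one block, by passing to the cone over its epigraph. The coefficients may be arbitrary real numbers, and $\ell_g$ may depend nonlinearly on $g$.

Dynamic programming gives the following standard upper bound.

\begin{proposition}\label{upper}
Problem \eqref{model} has an exact linear relaxation with $2^{O(n^{d-1})}$ inequalities.
\end{proposition}
\begin{proof}
Scan the pixels in lexicographic order. Form an acyclic network whose nodes record the position, the values of the last $n^{d-1}$ pixels, and the number of ones so far. An arc assigns the next pixel. The paths that end with count $V$ correspond to the images of volume $V$, and $H_g$ is a sum of arc costs. The polytope of unit flows is the convex hull of these paths and has one inequality per arc.
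\end{proof}

Let $y^p\in\mathcal C$ be finitely many points, and let $\ell_j$ be finitely many affine functions that are nonnegative on $\mathcal C$. We call the matrix $(\ell_j(y^p))$, and also its transpose, a \emph{slack matrix} of $\mathcal C$. The next lemma combines the factorization argument of \cite{GPT,Yan} with a covering estimate.

\begin{lemma}\label{factor}
Let $M$ be a slack matrix of a conic set with $R$ blocks of dimension $k$. Suppose its entries are at most $B$, and let $0<\varepsilon\le B$. Then $M$ is entrywise within $\varepsilon$ of a sum of at most $1+R(3BR/\varepsilon)^k$ nonnegative matrices of rank one.
\end{lemma}
\begin{proof}
Replace $\mathcal K_i$ by the cone generated by the vectors $y_i^p$. This shrinks $\mathcal C$ to a nonempty polyhedron. By Farkas' lemma,
\[
\ell_j(y)=\gamma_j+\sum_{i=1}^R\langle\lambda_{ji},y_i\rangle\qquad\text{whenever }Ay=b,
\]
with $\gamma_j\ge0$ and $\langle\lambda_{ji},y_i^p\rangle\ge0$. Hence $M$ is a nonnegative matrix of rank at most one plus $R$ nonnegative matrices $M_i$ of rank at most $k$.

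The rows of $M_i$ lie in a ball of radius $B$, for the maximum norm, in a space of dimension at most $k$. By comparison of volumes, a maximal $(\varepsilon/R)$-separated set of rows has at most $(1+2BR/\varepsilon)^k$ elements. Replace each row by a nearest element of this set. The result is a sum of nonnegative rank-one matrices, one for each element.
\end{proof}

\section{Lower bounds for exact relaxation}
We first isolate a parity obstruction on a graph. In Section~\ref{sec:full} this graph is drawn with pixels, and the parity is imposed by the volume.

\subsection{An auxiliary problem}
Let $\Gamma=\{1,\dots,m\}^d$, $m\ge2$, be the grid graph with edge set $E$. Its vertices are called \emph{sites}. Construct a graph $G$ as follows. Subdivide each $e\in E$ by a \emph{midpoint}, also denoted by $e$. Attach to each site $v$ a path $v,v',v''$, and call $v'$ a \emph{token} and $v''$ a \emph{ground vertex}. For $d=2$ the graph $G$ is planar.

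Let $T$ be the set of midpoints and tokens. A vertex set $S$ is \emph{odd} if it contains no ground vertex and $|S\cap T|$ is odd. A \emph{join} is a set $F$ of edges of $G$ that has degree one at each vertex of $T$ and even degree at each site. Let $\cut(S,F)$ count the edges of $F$ with exactly one end in $S$. If $S$ contains no ground vertex, summing degrees gives
\begin{equation}\label{parity}
\cut(S,F)\equiv|S\cap T|\pmod2 .
\end{equation}
In particular, $\cut(S,F)\ge1$ for odd $S$. We shall show that no small conic set certifies even the bound $\cut(S,F)\ge\delta$ for a fixed $\delta>0$.

We identify subsets of $E$ and $\Gamma$ with vectors over $\Z_2$, and write $\partial:\Z_2^E\to\Z_2^\Gamma$ for the boundary map. Joins are parametrized by $x\in\Z_2^E$. In the join $F(x)$, the bit $x_e$ selects the end to which the midpoint $e$ is joined. Let $r(x)_v$ be the parity of the number of midpoints joined to $v$. The token $v'$ is joined to $v$ if $r(x)_v=1$, and to $v''$ otherwise. Note that
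\[
r(x+y)=r(x)+\partial y .
\]
For $r\in\Z_2^\Gamma$, let $S(r)$ consist of all sites, all midpoints, and the tokens $v'$ with $r_v=1$. Then $\cut(S(r(x)),F(x))=0$.

\subsection{Local moves}
Our first aim is to change one bit $x_e$ through pairs $(S,F)$ with zero cut, altering only one of $S$ and $F$ at a time.

Call $e=vw$ an \emph{inner edge} if $v,w\in\{2,\dots,m-1\}^d$. Its \emph{box} $B_e$ consists of the sites within maximum-norm distance one of $v$ or $w$. The other grid edges at $v$ or $w$ are its \emph{spokes}. Each spoke has an inner end in $\{v,w\}$ and an outer end. Fix one spoke $e^*$.

Since $d\ge2$, the set $B_e\setminus\{v,w\}$ is connected. For each spoke $f\ne e^*$ we can therefore fix a cycle in $B_e$ whose only spokes are $f$ and $e^*$. Let $z=z_e(x)$ be the sum of these cycles over the spokes $f\neq e^*$ that $F(x)$ joins to their inner end. Then $r(x+z)=r(x)$, and $F(x+z)$ joins every spoke other than $e^*$ to its outer end. Counting the midpoints joined to $v$ or $w$ shows that it joins $e^*$ to its inner end exactly when $r(x)_v=r(x)_w$. Accordingly, for $r\in\Z_2^\Gamma$ put
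\[
Z=Z_e(r)=\begin{cases}\{v,w,v',w',e,e^*\}&\text{if }r_v=r_w,\\ \{v,w,v',w',e\}&\text{otherwise.}\end{cases}
\]
The move at $e$ has six phases:
\[
\begin{array}{c|l|l}
\text{phase}&\text{set}&\text{join}\\ \hline
0&S(r)&F(x)\\
1&S(r)&F(x+z)\\
2&S(r)\setminus Z&F(x+z)\\
3&S(r)\setminus Z&F(x+z+e)\\
4&S(r+\partial e)&F(x+z+e)\\
5&S(r+\partial e)&F(x+e)
\end{array}
\]
Step $j$ leads from phase $j-1$ to phase $j$. Even steps change only the set, and odd steps change only the join. The purpose of $z$ is to make the sets depend on $r$ alone, and not on $x$.

Two inner edges \emph{conflict} if their boxes intersect. A \emph{schedule} $\theta$ is a set of inner edges with pairwise disjoint boxes, called \emph{active}, with a step $j_e\in\{1,\dots,5\}$ for each. A \emph{state} is a triple $\xi=(x,\theta,s)$, where $s$ assigns a bit $s_e$ to each active edge. That edge is then in phase $j_e-1+s_e$. Let $\mathcal X$ be the set of all states. For a uniformly random state, the bits $s_e$ are independent and uniform given $(x,\theta)$.

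The modifications in the table take place in disjoint boxes, so they can be made at all active edges at once. Starting from $x$, they give a join $F(\xi)$. For $K\subset\Gamma$, starting from $r=r(x)+K$, they give a set $S_K(\xi)$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] The set $S_K(\xi)$ depends only on $r(x)+K$, on $\theta$, and on the bits $s_e$ with $j_e$ even. The join $F(\xi)$ depends only on $x$, on $\theta$, and on the bits with $j_e$ odd.
\item[(ii)] We have $\cut(S_K(\xi),F(\xi))\le|K|$, with equality if $K$ contains no two adjacent sites. If $|K|$ is odd, then $S_K(\xi)$ is an odd set.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is read off from the table.

For (ii), first let $K=\emptyset$. We check that each vertex of $T$ lies on the same side as its partner in the join. At an edge $e=vw$ in phase 2 or 3, the vertices $v',w',e$ and all their possible partners lie outside the set. A spoke of such an edge lies outside the set exactly when it is joined to its inner end. Every other midpoint lies in the set, together with both of its ends. Every other token lies in the set exactly when it is joined to its site. Hence the cut is zero.

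Changing $r_v$ changes the membership of exactly one vertex, and this vertex belongs to $T$. It is $e^*$ if $v$ is an end of an edge $e$ in phase 2 or 3, and it is $v'$ otherwise. Two sites affect the same vertex only if they are adjacent. Each edge of a join has exactly one end in $T$, so the cut equals the number of vertices changed an odd number of times. This gives the bound and the case of equality. It also shows that the cut has the parity of $|K|$, and \eqref{parity} completes the proof.
\end{proof}

There are two elementary operations on a state at an edge $e$. A \emph{switch} changes the bit $s_e$. A \emph{relabeling} is one of the following replacements, or its inverse, provided that the result is a state:
\begin{itemize}
\item $(j_e,s_e)=(j,1)$ with $j<5$ becomes $(j+1,0)$;
\item an edge with $(j_e,s_e)=(1,0)$ becomes inactive;
\item an edge with $(j_e,s_e)=(5,1)$ becomes inactive, and $x_e$ is changed.
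\end{itemize}
A switch preserves $(x,\theta)$. A relabeling preserves $S_K(\xi)$ and $F(\xi)$, for every $K$ and all values of the other bits. For the third replacement this uses the disjointness of the boxes.

For a set $P$ of inner edges, write $\xi+P=(x+P,\theta,s)$. Let $W_P$ be the set of inner edges that conflict with an edge of $P$; it contains $P$. The point of the next lemma is that its constant does not depend on the size of $P$.

\begin{lemma}\label{transport}
The map $\xi\mapsto\xi+P$ is a composition of at most $C$ bijections of $\mathcal X$. Each of them either acts on all states by switches at edges of $W_P$, or acts on all states by relabelings at edges of $W_P$.
\end{lemma}
\begin{proof}
First let $P=\{e\}$, and fix all entries of the state that belong to edges outside $W_e$. The possible completions form a set $Y_e$ of bounded size. The elementary operations at edges of $W_e$ make $Y_e$ a graph. This graph depends only on which of the outside edges that conflict with an edge of $W_e$ are active.

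The states $\xi$ and $\xi+e$ lie in the same component of this graph. Indeed, run each active edge of $W_e$ backwards until it becomes inactive; this does not change $x$. Now $e$ can be activated and run through all five steps, after which it is inactive and $x_e$ has changed. Finally, reactivate the formerly active edges and run them forwards to their former steps and bits.

The transpositions along the edges of a connected graph generate the symmetric group of its vertices. Hence the permutation $\xi\mapsto\xi+e$ of $Y_e$ is a product of boundedly many transpositions, each exchanging two states that differ by one elementary operation. After inserting identities, we may assume that the number of factors is a fixed constant, with switches in the odd positions and relabelings in the even positions.

For general $P$, color the inner edges with boundedly many colors, so that for distinct $e,f$ of one color no edge of $W_e$ conflicts with an edge of $W_f$. Consider the edges $e\in P$ of one color. Once the entries outside the union of their sets $W_e$ are fixed, the completions form the product of the sets $Y_e$. We can therefore apply the first factors for all these edges simultaneously, then the second factors, and so on. Treating the colors in turn proves the lemma.
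\end{proof}

\subsection{Stability of factorizations}
Fix $0<\delta\le1$. Suppose that nonnegative functions $f_t,h_t$, $1\le t\le Q$, satisfy
\begin{equation}\label{approx}
\Big|\cut(S,F)-\delta-\sum_{t=1}^Q f_t(S)h_t(F)\Big|\le\frac\delta4
\end{equation}
for all odd sets $S$ and all joins $F$. For $|K|$ odd, average over the bits $s$ and put
\[
\alpha_t(r(x)+K,\theta)=\E_s\,f_t(S_K(\xi)),\qquad \beta_t(x,\theta)=\E_s\,h_t(F(\xi)).
\]
Lemma~\ref{basic}(i) justifies the notation. It also shows that $\alpha_t\beta_t$ is the average of $f_th_t$. To keep track of both factors, we use the rectangle
\[
A_t(\xi,K)=[0,\alpha_t(r(x)+K,\theta)]\times[0,\beta_t(x,\theta)]\subset\R^2 .
\]
For planar sets, $|\cdot|$ denotes area. If $Q$ is small, these rectangles hardly change when a well-spread random set of edges is added to $x$.

\begin{lemma}\label{stable}
Fix $K$ with $|K|\in\{1,3\}$. Let $\xi$ be uniform in $\mathcal X$. Let $P$ be a random set of inner edges, independent of $\xi$, such that each edge lies in $W_P$ with probability at most $p$. Then
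\[
\E\sum_t\big|A_t(\xi,K)\sd A_t(\xi+P,K)\big|\le C\sqrt{p\log(Q+1)} .
\]
\end{lemma}
\begin{proof}
Let $\bar f_t$ and $\bar h_t$ be the averages of $f_t(S_K(\xi))$ and $h_t(F(\xi))$ over the bits outside $W_P$ only. Put $\bar A_t(\xi)=[0,\bar f_t]\times[0,\bar h_t]$. We first compare $\bar A_t$ with $A_t$.

Fix $(x,\theta)$ and let $\mu_t=\alpha_t\beta_t$. By \eqref{approx} and Lemma~\ref{basic}(ii), $\sum_tf_th_t\le3$. If $\mu_t>0$, then $f_th_t/\mu_t$ is a probability density for $s$. Its relative entropy with respect to the uniform distribution is at most $\log(3/\mu_t)$. By the chain rule, this relative entropy is the sum of the numbers
\[
\kappa_e=\log2-\mathsf H(s_e\mid\text{earlier bits})\ge0 ,
\]
where $\mathsf H$ is Shannon entropy under this density and the bits are ordered arbitrarily. The marginal on the bits in $W_P$ has density $\bar f_t\bar h_t/\mu_t$. Since conditioning reduces entropy, its relative entropy is at most the sum of $\kappa_e$ over the active $e\in W_P$. The mean of this sum over $P$ is at most $p\log(3/\mu_t)$; this is Shearer's argument. The inequalities of Pinsker and Jensen give
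\[
\E_{P,s}|\bar f_t\bar h_t-\mu_t|\le\mu_t\sqrt{2p\log(3/\mu_t)} .
\]
If $\mu_t=0$, the left side vanishes. The numbers $\mu_t/3$ are part of a probability vector with $Q+1$ entries. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{pinsker}
\sum_t\E_{P,s}|\bar f_t\bar h_t-\mu_t|\le3\sqrt{2p\log(Q+1)} .
\end{equation}

Next,
\[
|A_t\sd\bar A_t|\le|\bar f_t-\alpha_t|(\beta_t+\bar h_t)+|\bar h_t-\beta_t|(\alpha_t+\bar f_t).
\]
For fixed $P$, the variables $\bar f_t$ and $\bar h_t$ are independent, with means $\alpha_t$ and $\beta_t$. The mean of the right side over $s$ is therefore
\[
2\beta_t\E_s|\bar f_t-\alpha_t|+2\alpha_t\E_s|\bar h_t-\beta_t|\le4\,\E_s|\bar f_t\bar h_t-\mu_t| ,
\]
where Jensen's inequality was applied to each of the two groups of bits. With \eqref{pinsker} we obtain
\begin{equation}\label{close}
\E\sum_t|A_t(\xi,K)\sd\bar A_t(\xi)|\le12\sqrt{2p\log(Q+1)} .
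\end{equation}

Now pass from $\xi$ to $\xi+P$ by Lemma~\ref{transport}. Given $P$, each intermediate state is uniform, so \eqref{close} applies to it. A round of switches preserves every $A_t$. A round of relabelings in $W_P$ preserves every $\bar A_t$. There are at most $C$ rounds, and the triangle inequality for symmetric differences finishes the proof.
\end{proof}

\subsection{The bound for the auxiliary problem}
We now apply this stability at seven random sites.

\begin{theorem}\label{aux}
Let $0<\delta\le1$. Suppose that the matrix $(\cut(S,F)-\delta)$, indexed by all odd sets and joins, is a slack matrix of a conic set with $R$ blocks of dimension $k$. Then
\[
k\log(2Rm/\delta)\ge c\,\delta^2m^{d-1}.
\]
\end{theorem}
\begin{proof}
By decreasing $c$, we may assume that $m$ is large. A join has at most $(d+1)m^d$ edges. Lemma~\ref{factor} therefore gives \eqref{approx} with $\log(Q+1)\le Ck\log(2Rm/\delta)$. It suffices to prove that $\log(Q+1)\ge c\delta^2m^{d-1}$.

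Let $\Pi=\{1,\dots,7\}$ be the Fano plane. It has seven lines of three points each. Each point lies on three lines, and two distinct lines meet in exactly one point. Choose $v_1,\dots,v_7$ independently and uniformly in $\{2,\dots,m-1\}^d$, independently of a uniform state $\xi$. For $I\subset\Pi$, write $[I]=\sum_{i\in I}\{v_i\}\in\Z_2^\Gamma$.

For $U=\{i,j\}$ with $i<j$, let $P_U$ be the shortest grid path from $v_i$ to $v_j$ that adjusts the coordinates in order. For $|U|=4$, split $U$ into two pairs by a fixed rule and let $P_U$ be the sum of their paths. Put $P_\emptyset=\emptyset$. Then $\partial P_U=[U]$, and $P_U$ depends only on the sites indexed by $U$. A given site lies on one such path with probability at most $d(m-2)^{1-d}$. Hence each edge lies in $W_{P_U}$ with probability at most $Cm^{1-d}$.

For $|I|$ odd and $|U|\in\{0,2,4\}$, define
\[
D_t(I,U)=[0,\alpha_t(r(x)+[I],\theta)]\times[0,\beta_t(x+P_U,\theta)]=A_t(\xi+P_U,[I\sd U]).
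\]
Let $L$ range over the lines and $U$ over the even subsets of $\Pi\setminus L$, and put
\[
\Delta=\sum_L\sum_U\sum_t\big|D_t(L,\emptyset)\sd D_t(L\cup U,U)\big| .
\]
For each $L$ and $U$, condition on the sites indexed by $L$ and apply Lemma~\ref{stable} with $K=[L]$ and $P=P_U$. This gives
\begin{equation}\label{Dupper}
\E\,\Delta\le C\sqrt{m^{1-d}\log(Q+1)} .
\end{equation}

For a lower bound on $\Delta$, let $C_t^L=\bigcap_UD_t(L\cup U,U)$, with $U$ as before. Comparing side lengths gives
\[
C_t^L\subset D_t(\Pi,\emptyset),\qquad
C_t^L\cap C_t^{L'}\subset D_t(L,L\setminus\{i\})\quad\text{if }L\cap L'=\{i\}.
\]
For the first inclusion, take $U=\Pi\setminus L$ for the width and $U=\emptyset$ for the height. For the second, take $U=\emptyset$ in $C_t^L$ for the width, and $U=L\setminus\{i\}$ in $C_t^{L'}$ for the height.

Order the lines. Let $\mathcal I$ be the set of the $14$ pairs $(L,i)$ in which $i\in L$ and $L$ is not the last line through $i$. Then
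\begin{equation}\label{fano}
\sum_L|C_t^L|\le|D_t(\Pi,\emptyset)|+\sum_{(L,i)\in\mathcal I}|D_t(L,L\setminus\{i\})| .
\end{equation}
Indeed, consider a point of $\R^2$ that lies in some of the sets $C_t^L$, and let $L'$ be the last such line. The first term on the right counts the point once. For each other such line $L$, the term with $\{i\}=L\cap L'$ counts it once more.

With probability at least $1/2$, the seven sites are distinct and pairwise nonadjacent. In that case Lemma~\ref{basic} and \eqref{approx} give
\[
\Big|\sum_t|D_t(I,U)|-\big(|I\sd U|-\delta\big)\Big|\le\frac\delta4 .
\]
Also, $\sum_L\sum_t|C_t^L|\ge\sum_L\sum_t|D_t(L,\emptyset)|-\Delta$. Summing \eqref{fano} over $t$ now yields
\[
7\Big(3-\frac{5\delta}4\Big)-\Delta\le\Big(7-\frac{3\delta}4\Big)+14\Big(1-\frac{3\delta}4\Big),
\]
that is, $\Delta\ge5\delta/2$. Thus $\E\,\Delta\ge\delta$, and \eqref{Dupper} proves the claim.
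\end{proof}

\subsection{The full problem}\label{sec:full}
In \eqref{model} all pixel interfaces have the same weight, and only $g$ is at our disposal. This is enough to represent every join.

\begin{lemma}\label{embed}
Let $V\le n^d/2$ and $m=\lfloor V^{1/d}/60\rfloor\ge2$. There are numbers $\eta>0$ and $\gamma$, an image $u_S$ of volume $V$ for each odd set $S$, and a datum $g_F$ for each join $F$, such that
\[
H_{g_F}(u_S)=\gamma+\eta\cut(S,F),\qquad \bx(g_F)\ge\gamma,\qquad \opt_{BV}(g_F)\ge\gamma+\frac\eta2 .
\]
\end{lemma}
\begin{proof}
\emph{The layout.} Index the pixels by $\{0,\dots,n-1\}^d$, and let $\mathbf e_i$ be the unit vectors. We represent $G$ without its ground vertices by boxes of pixels: a box $X_a$ for each vertex $a$, and a \emph{connector} $X_{ab}$ for each edge $ab$.
\begin{itemize}
\item For a site $v$, let $X_v=11v+\{0,1,2,3\}^d$.
\item For the grid edge $e$ from $v$ to $w=v+\mathbf e_i$, take the pixels $11v+j\mathbf e_i$. Those with $j=4,5$ form $X_{ve}$, those with $j=6,7,8$ form $X_e$, and those with $j=9,10$ form $X_{ew}$.
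\item For the token at $v$, take the pixels $11v+2\mathbf e_2+j\mathbf e_1$. Those with $j=4,5$ form $X_{vv'}$, and those with $j=6,7,8$ form $X_{v'}$.
\end{itemize}
These boxes contain at most $(11m)^d$ pixels. Next to them, place $(11m)^d$ isolated dominoes at spacing three. We call all the boxes and dominoes \emph{clusters}. They fit, with a margin, in a cube $\Omega_0\subset\Omega$ of side $60m$. The only adjacencies between clusters are those of $X_{ab}$ with $X_a$ and $X_b$. The clusters of odd volume are exactly the $X_a$ with $a\in T$.

Let $V_0$ be the odd one of the numbers $(11m)^d$ and $(11m)^d+1$. Give \emph{level} 3 to $V-V_0$ pixels outside $\Omega_0$; there is room because $|\Omega_0|\le V\le n^d/2$. Give level 2 to the connectors, level 1 to the other clusters, and level 0 to all remaining pixels.

\emph{A calibration.} Define a vector field $\zeta$ as follows. On each pixel, $\zeta_i$ is an affine function of $x_i$ alone. On the face between the pixels $p$ and $p+\mathbf e_i$, it equals the sign of $\operatorname{level}(p+\mathbf e_i)-\operatorname{level}(p)$. Its normal component on $\partial\Omega$ is zero. For $u\in BV(\Omega;\{0,1\})$, put
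\[
\Phi(u)=J(u)+\int_\Omega u\operatorname{div}\zeta\dd x+\int_{\text{level }0}u\dd x+\int_{\text{level }3}(1-u)\dd x .
\]
Integration by parts along coordinate lines turns the first two terms into $\sum_i\int(|D_iu|-\zeta_iD_iu)$. Hence $\Phi\ge0$.

In each direction, a cluster either has length at least two, or has level 0 on both sides. Therefore $|\zeta_i|<1$ in its interior. If $\Phi(u)=0$, it follows that $u$ is constant on each cluster, equals $0$ on level 0, and equals $1$ on level 3. In particular, $u$ is an image.

On images, $\Phi$ takes integer values. Adjacent pixels $p,q$ contribute $|u_p-u_q|$ if their levels agree, and $2\max\{u_p-u_q,0\}$ if $p$ has the lower level. Write $u_a$ and $u_{ab}$ for the means of $u$ over $X_a$ and $X_{ab}$. We conclude that $\Phi(u)=0$ exactly when $u$ has the three properties just listed and $u_{ab}\ge\max\{u_a,u_b\}$ for all connectors.

\emph{The data.} For a join $F$, let
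\[
\Psi_F(u)=\sum_{ab\in F}(2u_{ab}-u_a-u_b)+\sum_{v'v''\in F}u_{v'},
\]
where the first sum omits the edges at ground vertices. With $\gamma=V_0-V$, the identity
\[
H_{g_F}=\gamma+\Phi+\eta\Psi_F
\]
defines a datum $g_F$ that is constant on pixels.

Suppose $\Phi(u)=0$, and let $S=\{a:u_a=1\}$. Then $\Psi_F(u)\ge\cut(S,F)\ge0$. If $u$ also has volume $V$, its volume on the clusters is the odd number $V_0$. Then $S$ is odd, and $\Psi_F(u)\ge1$.

Conversely, let $S$ be odd. Set $u_S=1$ on $X_a$ for $a\in S$, on the connectors with an end in $S$, and on level 3. The missing volume is even and lies between $0$ and $(11m)^d$, so it can be supplied by dominoes. Set $u_S=0$ elsewhere. Then $\Phi(u_S)=0$ and $\Psi_F(u_S)=\cut(S,F)$, which is the first assertion.

\emph{The choice of $\eta$.} There are finitely many joins, and each $\Psi_F$ is bounded. For small $\eta$ we thus have $\Phi+\eta\Psi_F\ge0$ on all images. By the coarea formula, $H_{g_F}\ge\gamma$ on all pixelwise constant functions with values in $[0,1]$. Averaging over pixels preserves $\int g_Fu\dd x$ and does not increase $J$. Hence $\bx(g_F)\ge\gamma$.

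Finally, suppose that for some $F$ and a sequence $\eta\to0$ there are binary functions $u_\eta$ of volume $V$ with $\Phi(u_\eta)+\eta\Psi_F(u_\eta)<\eta/2$. Then $\Psi_F(u_\eta)<1/2$, $\Phi(u_\eta)\to0$, and $J(u_\eta)$ is bounded. A subsequence converges in $L^1(\Omega)$ to a binary $u$ of volume $V$. Lower semicontinuity gives $\Phi(u)=0$, while $\Psi_F(u)\le1/2$. This contradiction proves the last assertion for small $\eta$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
For each $d\ge2$ there is $c>0$ with the following property. Let $\nu=\min\{V,n^d-V\}$ and $0<\delta<1$. If a relaxation of \eqref{model} with $R$ blocks of dimension $k$ satisfies
\begin{equation}\label{small}
k\log(2R\nu/\delta)<c\,\delta^2\nu^{1-1/d},
\end{equation}
then there is a datum $g$ with $\val(g)<\opt_{BV}(g)\le\opt(g)$ and
\[
\val(g)-\bx(g)\le\delta\,\big(\opt_{BV}(g)-\bx(g)\big).
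\]
\end{theorem}
\begin{proof}
Replacing $u$ by $1-u$ and $g$ by $-g$ changes the objective by a constant, so we may assume $V=\nu$. If $c$ is small, \eqref{small} forces $\nu$ to be large, and Lemma~\ref{embed} applies.

Suppose $\val(g_F)\ge\gamma+\eta\delta/2$ for every join $F$. Then the affine functions $(\ell_{g_F}-\gamma)/\eta-\delta/2$ are nonnegative on $\mathcal C$. At the points $y(u_S)$ they take the values $\cut(S,F)-\delta/2$. For small $c$, Theorem~\ref{aux} contradicts \eqref{small}. Hence some $g=g_F$ satisfies
\[
\val(g)-\gamma<\eta\delta/2\le\delta\,(\opt_{BV}(g)-\gamma).
\]
Both assertions follow, since $\delta<1$ and $\bx(g)\ge\gamma$.
\end{proof}

Together with Proposition~\ref{upper}, this determines the order of the exponent.

\begin{corollary}
Fix $d\ge2$ and $\rho>0$, and let $\rho n^d\le V\le(1-\rho)n^d$. The smallest exact linear relaxation of \eqref{model} has size $2^{\Theta(n^{d-1})}$. The same holds for second-order cone relaxations, and for relaxations by arbitrary convex cones of any fixed dimension.
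\end{corollary}

\begin{remark}\rm
The comparison in Theorem~\ref{main} is with the minimum over all of $BV(\Omega;\{0,1\})$. Refining the mesh for $u$ therefore does not remove the obstruction. The bound on $\opt_{BV}$ in Lemma~\ref{embed} also holds if the volume is prescribed only up to half a pixel of the data grid, because the limit in its proof is an image.
\end{remark}

\section{Applications}
For $d=2$ the graph $G$ is planar. This gives two consequences in combinatorial optimization.

\subsection{Matchings in planar graphs}
The matching polytope of a graph is the convex hull of the incidence vectors of all its matchings. Its extension complexity is the least number of inequalities in a linear system that projects onto it. For perfect matchings in planar graphs, this number is polynomial \cite{Bar,Ger}. The usual reduction from matchings to perfect matchings joins two copies of the graph and destroys planarity. It turns out that the two problems really differ.

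\begin{theorem}\label{matching}
The largest extension complexity of the matching polytope of a planar graph with $N$ vertices is $2^{\Theta(\sqrt N)}$. The lower bound holds for graphs of maximum degree three. The matching polytopes of a minor-closed class have polynomial extension complexity if and only if the class has bounded treewidth.
\end{theorem}
\begin{proof}
Take $d=2$. Each site has degree three, four or five in $G$. Split it, respecting the embedding, into a tree of vertices of degree three. Each join extends uniquely to an edge set with even degree at the new vertices. Now replace each new vertex by a triangle, as in Fisher's construction \cite{Fis}. The resulting graph is planar, has maximum degree three, and has $O(m^2)$ vertices.

Consider the face of its matching polytope on which all vertices except possibly the ground vertices are covered. A matching in this face uses one or three of the edges leaving each triangle, and these determine it inside the triangle. It uses exactly one of the two edges at each vertex of $T$. Taking the complement among the edges of $G$ thus gives a bijection between these matchings and the joins.

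It follows that $\cut(S,F)-1$ is an affine function of the matching and is nonnegative on the face. A formulation of the polytope with $R$ inequalities restricts to one of the face by adding equations. Theorem~\ref{aux} with $k=\delta=1$ gives $\log(2Rm)\ge cm$. Adding isolated vertices yields the lower bound for all large $N$.

For the upper bound, scan a path decomposition of width $w$, recording which vertices of the current bag are already matched. As in Proposition~\ref{upper}, this gives a flow formulation of size $2^{O(w)}N^{O(1)}$. Planar graphs have pathwidth $O(\sqrt N)$, and graphs of bounded treewidth have pathwidth $O(\log N)$ \cite{Bod}. Finally, a minor-closed class of unbounded treewidth contains every planar graph \cite{RS}.
\end{proof}

\subsection{Minimum bisection}
Given a graph with edge costs, the bisection problem asks for the cheapest cut into two parts of equal cardinality. It has an $O(\log N)$-approximation algorithm \cite{Rac}. Relaxations for a fixed graph are defined as in Definition~\ref{def}, with bisections in place of images and edge costs as the data.

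\begin{theorem}
There are arbitrarily large planar graphs with the following property, where $N$ is the number of vertices. If $0<\delta\le1$ and a relaxation of the bisection problem satisfies $k\log(2RN/\delta)<c\delta^2N^{1/4}$, then for some edge costs in $\{0,1\}$ its value is less than $\delta$, while the optimum is at least $1$. In particular, linear relaxations of polynomial size have integrality gap $\Omega(N^{1/8}/\sqrt{\log N})$.
\end{theorem}
\begin{proof}
Take $G$ with $d=2$ and attach one leaf to each site. Let $a_0$ be the resulting number of vertices other than ground vertices. Add $a_0+3$ isolated edges, so that this number becomes $a=3a_0+6$. Attach $a-1$ leaves to each ground vertex. Finally, add a separate star with $m^2a+j$ vertices, where $j\in\{0,1,2,3\}$ makes $(a-j)/2$ an odd integer. The graph is planar, and $N=2m^2a+a+j=\Theta(m^4)$.

For a join $F$, give cost one to $F$ and to all new edges, and cost zero to the other edges. Suppose a bisection cuts no new edge. The side containing the separate star has exactly $(a-j)/2$ further vertices. It therefore contains no ground vertex and meets $G$ in an odd set. By \eqref{parity}, the bisection cuts $F$. Thus the optimum is at least one.

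Conversely, an odd set $S$ together with its leaves has an odd number of vertices, at most $a_0$. With the separate star and suitably many isolated edges, it forms one side of a bisection. This bisection does not depend on $F$ and has cost $\cut(S,F)$. If all the relaxed values were at least $\delta$, Theorem~\ref{aux} would contradict the assumed size bound.
\end{proof}

\section{Conclusion}
One volume constraint raises the size of an exact relaxation of binary total variation minimization from $O(n^d)$ to $2^{\Theta(n^{d-1})}$. Up to the constant in the exponent, no linear or second-order cone lifting improves on recording an entire cross-section of the image. The obstruction is a parity condition that can be transported by local moves. It is already present in the plane, where it also separates matchings from perfect matchings.

Three limits of the result should be noted. It does not cover semidefinite programs with large matrix blocks, since \eqref{small} requires $k$ to be below order $\nu^{1-1/d}/\log\nu$. It concerns a feasible set fixed before the data are known, so it does not bound the running time of cutting plane or combinatorial algorithms. Finally, Lemma~\ref{embed} is proved for the $\ell_1$ total variation; the isotropic functional would need a different calibration.

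\end{document}
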